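# A SHORT PROOF THAT THE WEIGHTED STABLE SET AND COLORING PROBLEMS ARE POLYNOMIAL FOR PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Grötschel, Lovász and Schrijver that the weighted stable set, clique, coloring and clique cover problems can be solved in polynomial time on perfect graphs, with integer weights written in binary. The stability number is found by a perceptron iteration, whose analysis, rounding included, is a single estimate of a Euclidean distance. A combinatorial scaling argument then reduces the four weighted problems to this unweighted one. The only results quoted in the proof are Lovász's 1972 theorems on complementation and replication, and the polynomial solvability of linear equations.

## 1. Introduction and notation

Finding a largest stable set or clique, or a smallest coloring or clique cover, is *NP*-hard in general. Grötschel, Lovász and Schrijver [8], [9] proved that on perfect graphs all four problems have polynomial algorithms, even with vertex weights given in binary. Their proof optimizes over a set of positive semidefinite matrices by the ellipsoid method. Our aim is to prove the same theorem, weights included, without any general algorithm for linear or convex programming.

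The rest of this section fixes the terminology, states the facts we quote, and compares the proof with earlier ones. Section 2 computes the stability number of a perfect graph. Section 3 uses it to find optimal clique covers when the weights are small. Section 4 removes the restriction on the weights and arrives at the main result, Theorem (4.3).

Graphs are finite and simple. We write $G=(V,E)$ with $V=\{1,\dots,n\}$, and $\bar G$ for the complement. A *stable set* is a set of pairwise nonadjacent vertices, and a *clique* is a set of pairwise adjacent vertices. Either may be empty. The largest size of a stable set is $\alpha(G)$. The graph $G$ is *perfect* if the vertices of every induced subgraph $H$ can be partitioned into $\alpha(H)$ cliques. For $W\subseteq V$ and $u\in\mathbb R^V$, let $x^W$ be the incidence vector of $W$ and put $u(W)=\sum_{v\in W}u_v$. Inequalities between vectors are componentwise. Running times count bit operations.

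It will be convenient to allow weights $w\in\mathbb Z^V$ of either sign. Let $\alpha_w$ be the maximum of $w(S)$ over the stable sets $S$ of $G$, and call the stable sets attaining it *$w$-optimal*. Note that $\alpha_w\ge 0$, and that $\alpha_w\ge w_v$ for every $v$.

A *$w$-cover* $y$ assigns nonnegative integers $y_C$ to the cliques $C$ so that $\sum_C y_Cx^C\ge w$. Its *size* is $|y|=\sum_C y_C$. We say that $y$ *uses* $C$ if $y_C>0$, and we store only the cliques that are used. The *weighted stable set problem* asks for a $w$-optimal stable set, and the *weighted clique cover problem* for a $w$-cover of least size. The *weighted clique* and *weighted coloring problems* are these two problems for $\bar G$.

A clique and a stable set share at most one vertex. Hence every stable set $S$ and every $w$-cover $y$ satisfy

$$w(S)\le\sum_{C:\,C\cap S\ne\emptyset}y_C\le |y|. \tag{1.1}$$

We call $(S,y)$ an *optimal pair* for $w$ if $w(S)=|y|$. By (1.1), such a pair solves both the stable set and the clique cover problem.

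Let $G_w$ be the graph with $\max(w_v,0)$ copies of each vertex $v$, two copies being adjacent exactly when their originals are joined by an edge. It has at most $n\alpha_w$ vertices, and $\alpha(G_w)=\alpha_w$. The originals of a maximum stable set of $G_w$ form a $w$-optimal stable set. We quote two classical results, both of which are also taken for granted in [9].

**(1.2) Theorem** (Lovász [11]). *If $G$ is perfect, then so are $\bar G$ and $G_w$ for every $w\in\mathbb Z^V$.* □

**(1.3) Theorem** (Edmonds [5]). *A nonsingular system of linear equations with rational coefficients can be solved exactly in polynomial time.* □

If $G$ is perfect, then $G_w$ has a partition into $\alpha_w$ cliques, and passing to originals gives a $w$-cover $y$ of size $\alpha_w$. For this $y$ and any $w$-optimal $S$, equality holds throughout (1.1), so $S$ meets every clique used by $y$. This proves:

**(1.4) Corollary.** *If $G$ is perfect and $\alpha_w>0$, then some clique meets all $w$-optimal stable sets.* □

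The proof in [9] approximates a weighted form of Lovász's number $\vartheta(G)$ [12]. It needs the ellipsoid method in finite precision, inscribed and circumscribed balls for a body of matrices, and a procedure for recovering dual solutions from an optimization algorithm. The accounts in [10, Chapter 9] and [14, Chapter 67] also rest on the ellipsoid method. Interior point methods can take its place [3]. In each case, large weights are handled by solving a semidefinite program to exponentially small relative error.

The closest work to ours is that of Ahmadi, Kothari and Tang [2], who treat the unweighted problems without either method. They run a multiplicative weights iteration, estimate largest eigenvalues by ratios of walk counts, and measure progress by the relative entropy to a certificate built from an unknown optimal coloring. Section 2 shares this plan and this certificate, which comes from the theory of $\vartheta$. Our update, however, is additive, as in the perceptron and the relaxation method of Agmon [1] and Motzkin and Schoenberg [13]; see [4] for related methods with separation oracles. Eigenvalue estimates and entropy are then unnecessary.

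Section 3 is a variant of a coloring argument of Grötschel, Lovász and Schrijver (see [16, Section 12] or [2, Section 2]), and we claim no new idea there. Section 4 combines bit scaling, due to Edmonds and Karp [6] and Gabow [7], with the principle, familiar from Tardos [15], that a large dual multiplier forces its constraint to be tight. We know of no earlier use of this reduction for perfect graphs. It is the step that makes high precision unnecessary.

## 2. A polynomial algorithm for the stability number of a perfect graph

Let $G$ be perfect and $1\le k\le n$. We want to decide whether $\alpha(G)\ge k$. Write $I$ for the identity matrix and $J$ for the all-ones matrix of order $n$. For matrices we use $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ and $\|A\|^2=\langle A,A\rangle$.

Let $\mathcal M$ be the set of symmetric matrices that differ from $kI-J$ only in positions $(i,j)$ with $ij\in E$. If $G$ has a stable set $S$ of size $k$, then

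$$(x^S)^{T}Mx^S=k^2-k^2=0\quad\text{for all }M\in\mathcal M, \tag{2.1}$$

so no member of $\mathcal M$ is positive definite.

If instead $\alpha(G)<k$, then $V$ has a partition into cliques $C_1,\dots,C_{k-1}$, some possibly empty. Put

$$M^*=I-J+(k-1)\sum_{l=1}^{k-1}x^{C_l}(x^{C_l})^{T}.$$

The $(i,j)$ entry of $M^*-(kI-J)$ is $k-1$ if $i$ and $j$ are distinct vertices of the same $C_l$, and is $0$ otherwise. Thus $M^*\in\mathcal M$ and $\|M^*-(kI-J)\|<n^2$. By the Cauchy–Schwarz inequality, every $u\in\mathbb R^n$ satisfies

$$u^{T}M^*u=u^{T}u-\Big(\sum_l u(C_l)\Big)^2+(k-1)\sum_l u(C_l)^2\ \ge\ u^{T}u. \tag{2.2}$$

So it suffices to search $\mathcal M$ for a positive definite matrix.

Given a rational symmetric matrix $M$, ordinary elimination either shows that $M$ is positive definite or finds a rational $u\neq0$ with $u^{T}Mu\le0$ (compare [9, Section 5]). Indeed, take $t=1,\dots,n$ in turn, and suppose that the leading principal submatrix of order $t-1$ is positive definite. By (1.3) we can compute in polynomial time the unique $u$ with

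$$(Mu)_i=0\ \ (i<t),\qquad u_t=1,\qquad u_i=0\ \ (i>t).$$

If $u^{T}Mu\le0$, we stop. Otherwise the leading submatrix of order $t$ is positive definite too. For any vector supported on $\{1,\dots,t\}$ can be written as $a+\lambda u$ with $a$ supported on $\{1,\dots,t-1\}$, and the quadratic form takes the value $a^{T}Ma+\lambda^2u^{T}Mu$ on it.

**(2.3) Algorithm.** TEST$(G,k)$.

(2.3.1) Set $M:=kI-J$ and $\delta:=1/(4n^3)$.

(2.3.2) Repeat the following $2n^4$ times.

1. If $M$ is positive definite, answer "$\alpha(G)<k$" and **stop**. Otherwise find $u\ne0$ with $u^{T}Mu\le0$.
2. For each edge $ij$, round $u_iu_j/u^{T}u$ towards zero to an integer multiple of $\delta$, and add the result to $M_{ij}$ and to $M_{ji}$.

(2.3.3) Answer "$\alpha(G)\ge k$". □

The entries of $M$ are always multiples of $\delta$ of absolute value at most $n+2n^4$, so the running time is polynomial. Since $M$ stays in $\mathcal M$, (2.1) shows that the answer is correct when $\alpha(G)\ge k$.

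Suppose that $\alpha(G)<k$. We show that each update brings $M$ closer to $M^*$. Put $D=M^*-M$ and $P=uu^{T}/u^{T}u$, and let $\Delta$ be the matrix added to $M$. Then $\|\Delta\|\le\|P\|=1$, and (2.2) gives

$$\langle D,P\rangle=\frac{u^{T}M^*u-u^{T}Mu}{u^{T}u}\ge1 .$$

The matrix $D$ vanishes outside the edge positions, and in those positions $\Delta$ differs from $P$ by less than $\delta$. Hence, as long as $\|D\|<n^2$,

$$\langle D,\Delta\rangle\ \ge\ 1-\delta\sum_{i,j}|D_{ij}|\ \ge\ 1-\delta n\|D\|\ \ge\ \tfrac34,$$

and therefore

$$\|D-\Delta\|^2=\|D\|^2-2\langle D,\Delta\rangle+\|\Delta\|^2\le\|D\|^2-\tfrac12. \tag{2.4}$$

Initially $\|D\|^2<n^4$, so by induction (2.4) applies to every update. After $2n^4$ updates $\|D\|^2$ would be negative. The algorithm must therefore stop in (2.3.2), with the correct answer.

Trying $k=1,\dots,n$ yields $\alpha(G)$. To find a maximum stable set, examine each vertex once, and delete it if this leaves the stability number of the current graph unchanged. All graphs that arise are perfect. The final graph contains a stable set $S$ of size $\alpha(G)$. It has no vertex outside $S$, because such a vertex would have been deleted when it was examined.

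Applying this to $G_w$, which is perfect and has at most $n\alpha_w$ vertices, we obtain:

**(2.5) Proposition.** *Given a perfect graph $G$ and $w\in\mathbb Z^V$, a $w$-optimal stable set can be found in time polynomial in the input length and in $\alpha_w$.* □

## 3. The clique cover problem for small weights

Let $G$ be perfect and $w\in\mathbb Z^V$. We build a cover by subtracting a clique from the weights for as long as this lowers the optimum. When it no longer does, we obtain an optimal stable set that misses the clique. We add this set to a list, and choose a new clique meeting every set on the list.

**(3.1) Algorithm.** COVER$(G,w)$.

(3.1.1) Set $c:=w$, $y:=0$, $t:=0$ and $C_0:=\emptyset$.

(3.1.2) If $c\le0$, return $y$ and **stop**. Otherwise put $c':=c-x^{C_t}$, and use (2.5) to find $\alpha_c$, $\alpha_{c'}$ and a $c'$-optimal stable set $S$.

(3.1.3) If $\alpha_{c'}<\alpha_c$, set $c:=c'$, increase $y_{C_t}$ by one, and go to (3.1.2).

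(3.1.4) Otherwise set $t:=t+1$ and $S_t:=S$. Apply (2.5) to $\bar G$ to find a clique $C_t$ of maximum weight with respect to $x^{S_1}+\dots+x^{S_t}$. Go to (3.1.2). □

We claim that the following hold whenever (3.1.2) is reached:

(a) $c=w-\sum_Cy_Cx^C$ and $\alpha_c=\alpha_w-|y|$;

(b) $S_1,\dots,S_t$ are $c$-optimal;

(c) $C_i$ meets $S_j$ for $1\le j\le i\le t$, and $C_i$ misses $S_{i+1}$ for $1\le i<t$.

They hold at the start. In step (3.1.3) each stable set loses at most one unit of weight. So $\alpha_c$ drops by exactly one, and optimal sets remain optimal.

On entering step (3.1.4) we have

$$c(S)-|S\cap C_t|=\alpha_{c'}\ge\alpha_c\ge c(S),$$

so $S$ is $c$-optimal and misses $C_t$. Now let $t$ take its new value. Since $c$ has a positive entry, $\alpha_c>0$, and by (1.4) some clique meets all of $S_1,\dots,S_t$. The new clique $C_t$ therefore satisfies $\sum_{j\le t}|C_t\cap S_j|\ge t$. Each term is at most one, so $C_t$ meets every $S_j$. This proves the claim.

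Next we show that $t\le n$ throughout. Read $S_{t+1}$ as $\emptyset$, and consider the $t\times t$ matrix with entries

$$(x^{C_i})^{T}\big(x^{S_j}-x^{S_{j+1}}\big),\qquad 1\le i,j\le t.$$

By (c) it has ones on the diagonal and zeros below it, so its rank is $t$. It is also the product of a $t\times n$ and an $n\times t$ matrix. Hence $t\le n$.

Thus (3.1.4) is executed at most $n$ times, and by (a) the update in (3.1.3) is made at most $\alpha_w$ times. In every call of (2.5) the optimum is at most $\max(\alpha_w,n)$.

At termination $c\le0$ and $\alpha_c=0$, so (a) says that $y$ is a $w$-cover of size $\alpha_w$. It uses only cliques among $C_1,\dots,C_t$, since $c'=c$ when $t=0$. Together with (2.5), this gives:

**(3.2) Proposition.** *Given a perfect graph $G$ and $w\in\mathbb Z^V$, an optimal pair whose cover uses at most $n$ cliques can be found in time polynomial in the input length and in $\alpha_w$.* □

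## 4. A polynomial algorithm for the four weighted problems

Now let $G$ be perfect and let $w$ be any nonnegative integer vector. We first solve the problem for the halved weights and double the resulting cover. It turns out that all but $n+1$ copies of each clique can be kept, and that what remains to be covered is small enough for (3.2).

**(4.1) Algorithm.** SCALE$(G,w)$.

(4.1.1) If $w=0$, return $(\emptyset,0)$ and **stop**.

(4.1.2) Put $w'_v:=\lfloor w_v/2\rfloor$ for all $v$, and let $(S',y'):=\mathrm{SCALE}(G,w')$.

(4.1.3) Split $2y'=p+q$, where $p_C:=\min(2y'_C,\,n+1)$. Put $r:=w-\sum_Cq_Cx^C$.

(4.1.4) Use (3.2) to find an optimal pair $(S,z)$ for $r$, and return $(S,\,q+z)$. □

Let $L$ be the least nonnegative integer such that $w_v<2^L$ for all $v$. We prove by induction on $L$ that the output is an optimal pair for $w$ whose cover uses at most $nL$ cliques. This is clear for $L=0$.

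For $L\ge1$, the pair $(S',y')$ is optimal for $w'$, and $y'$ uses at most $n(L-1)$ cliques. Since $z$ is an $r$-cover using at most $n$ cliques, $q+z$ is a $w$-cover using at most $nL$ cliques. We must show that $w(S)=|q|+|z|$.

From $w\ge2w'$ we get

$$r(S')\ge2w'(S')-|q|=2|y'|-|q|=|p|.$$

From $w\le x^V+2w'\le x^V+\sum_C2y'_Cx^C$ we get $r\le x^V+\sum_Cp_Cx^C$. As $S$ is $r$-optimal, these two facts give

$$|p|\ \le\ r(S)\ \le\ n+\sum_{C:\,C\cap S\ne\emptyset}p_C. \tag{4.2}$$

So the sum of $p_C$ over the cliques missing $S$ is at most $n$. A clique with $q_C>0$ has $p_C=n+1$, and must therefore meet $S$. Consequently

$$w(S)=r(S)+|q|=|z|+|q|,$$

which completes the induction.

Inequality (4.2) also bounds the running time, because it gives

$$\alpha_r=r(S)\le n+|p|\le n+(n+1)n(L-1)\le n(n+1)L.$$

Moreover $|q|\le2w'(S')\le n2^L$, so the entries of $q$ and $r$ have $O(L+\log n)$ bits. Each of the $L$ calls of (3.2) thus takes time polynomial in $n$ and $L$.

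Finally, $\bar G$ is perfect by (1.2), and SCALE$(\bar G,w)$ solves the weighted clique and coloring problems for $G$. We have proved the theorem of Grötschel, Lovász and Schrijver.

**(4.3) Theorem.** *There is a deterministic algorithm which, given a perfect graph $G=(V,E)$ and nonnegative integer weights $w_v$ for $v\in V$, finds a maximum weight stable set, a maximum weight clique, a minimum weighted clique cover and a minimum weighted coloring, the last two with integer multiplicities. Its running time is polynomial in $|V|$ and $\log(2+\max_v w_v)$.* □

## 5. Conclusions

The only numerical work in the proof is done by Algorithm (2.3). It sees no weights, and the matrix it maintains has entries with a logarithmic number of bits. Sections 3 and 4 use it only through its answers. Hence any polynomial algorithm for the stability number of unweighted perfect graphs extends, by combinatorial steps alone, to all four weighted problems.

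As with the stable set algorithm of [9], the input need not be known to be perfect. On an arbitrary graph, run SCALE for the number of steps that suffices for perfect graphs, and check whether it has returned a stable set $S$ and a $w$-cover $y$ with $w(S)=|y|$. If it has, both are optimal by (1.1). If it has not, the graph is imperfect.

What is gained is a simpler proof; the running time is a polynomial of high degree. The further results of [9], such as the approximation of $\vartheta$ for arbitrary graphs, are not needed for Theorem (4.3) and are not reproved here.
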